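# The Cost of Few Stages in Adaptive Traitor Tracing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary traitor tracing under the marking assumption, where all of $K$ colluders among $N$ users must be disconnected in only $R$ stages of feedback. We take $K\to\infty$, $K=N^{o(1)}$ and a fixed error probability. Tracing is impossible for $R<K$, and for $R=K$ the optimal code length is $T\sim\frac23K^3\ln N$. Whenever $R-K\to\infty$, it is $T\sim 2f(R/K)K^2\ln N$ for an explicit function $f>1$. The upper bound is a score-based scheme with shrinking stages and discounted scores. The matching lower bound holds for all schemes, including those that choose their stage lengths adaptively. In particular, $O(K)$ stages are never enough to reach the length $2K^2\ln N$, but the excess decays exponentially in $R/K$.

## I. INTRODUCTION

### A. Traitor tracing and group testing

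A broadcaster sends a stream to $N$ users, and gives each user one of two watermarked versions of every segment. A coalition of $K$ pirates rebroadcasts the stream. In each segment it may use any version that one of its members received (the *marking assumption* [2]). The broadcaster wants to disconnect all pirates, and no one else, using few segments.

This is also a group testing problem. A segment is a test, and the pirates are the defectives. The outcome is prescribed only when the pool contains none or all of the remaining defectives. Laarhoven [1, Sect. V-D] calls this the *unknown model*.

Collecting pirate output and revoking keys takes time, so it is natural to work in a limited number $R$ of stages. We ask how the total number of segments $T$ depends on $R$.

### B. Earlier work

*a) Static tracing.* With one stage, only one pirate can be caught reliably, since the coalition may copy the content of a single *scapegoat*. Tardos [3] showed that $O(K^2\log N)$ segments suffice for this. Huang and Moulin [4] derived the large-coalition limit $T\sim2K^2\ln N$, and Oosterwijk et al. [5] found a score function with this asymptotic performance, the *interleaving defense*.

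*b) Dynamic tracing.* Tracing with feedback goes back to Fiat and Tassa [7], and for binary alphabets to Tassa [8]. With feedback after every segment, the dynamic Tardos scheme of Laarhoven et al. [9] catches all pirates with $T\sim\frac12\pi^2K^2\ln N$. Laarhoven gave a heuristic version based on the interleaving defense [10], and later studied optimality among sequential schemes whose code is fixed in advance [11].

*c) Few stages.* The weakly dynamic scheme of [9] handles a feedback delay of $B$ segments with $(K-1)B$ extra segments; see also [11, Sect. 3.3.1]. For $R$ equal stages, this multiplies the length by $R/(R-K+1)$. Two extremes also appear in adaptive data analysis. Hardt and Ullman [12] run about $K$ static codes in succession, for a roughly cubic length, while Steinke and Ullman [13] obtain quadratic length with unrestricted feedback. We know of no earlier lower bound on $T$ in terms of $R\ge K$.

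Drawing on [9], Laarhoven [1, Sect. II-B] remarks that his adaptive group testing schemes keep their asymptotic length with $O(K)$ stages. He ends by asking for the limits of adaptive traitor tracing.

### C. Contributions

We determine how far the number of stages can be reduced in the unknown model. For $K\to\infty$, $K=N^{o(1)}$ and a fixed error probability, the optimal length is as follows. The function $f$ is defined in (1).

- $R=K$: $\;T\sim\frac23K^3\ln N$.
- $1\ll R-K\ll K$: $\;T\sim\frac89K^3\ln N/(R-K)$.
- $R\sim\lambda K$ with $\lambda>1$: $\;T\sim2f(\lambda)K^2\ln N$.
- Equal stages, $K\le R=O(K)$: $\;T\sim2K^2\ln N\cdot R/(R-K+1)$.

The overhead factor from [9] is therefore optimal for equal stages, but unequal stages do better. For large $\lambda$ they reduce the relative excess from about $1/\lambda$ to about $2e^{-\lambda-1}$.

The end point $R/K\to\infty$ of the trade-off is $2K^2\ln N$, the large-$K$ form of the adaptive limit asked about in [1]. Our subject is the rest of the curve. It shows that the remark on $O(K)$ stages does not extend to the unknown model, for any scheme. Our attack treats the pirates asymmetrically, so it does not affect that remark for fixed symmetric testing models.

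Sect. II states the results. Sect. III gives the scheme. Sect. IV shows how pirates can hide, and Sect. V derives the lower bounds. Sect. VI lists what remains open. No Gaussian assumption is used.

## II. TRACING IN STAGES

### A. The model

In stage $t=1,\dots,R$, the tracer chooses a length $T_t\ge0$ and sends each connected user a binary word of that length. We write $X_{j,i}$ for the symbol of user $j$ in segment $i$. The connected pirates see their own words and produce an output word $y$. Each $y_i$ must equal $X_{j,i}$ for some connected pirate $j$. The tracer then sees $y$ and may permanently disconnect any users. The output stops when no pirates remain.

Both sides may use private randomness and everything they have seen. A scheme has *length* $T$ if always $\sum_tT_t\le T$. It *succeeds* if the set of users it disconnects is exactly the coalition.

Fix $\varepsilon\in(0,1)$. Let $T^*(R)$ be the least length of an $R$-stage scheme that succeeds with probability at least $1-\varepsilon$ against every coalition of size at most $K$ and every attack. Stages may be empty, so $T^*$ is non-increasing in $R$.

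Throughout, $K\to\infty$ and $\ln K=o(\ln N)$. We write
$$s=R-K+1,\qquad x_+=\max\{x,0\}.$$
The constant $\eta\in(0,\frac1{20})$ is fixed and is sent to $0$ at the end. Implied constants may depend on it.

### B. Main results

Let $g(\beta)=\beta-1-\ln\beta$. Define $f$ on $(1,\infty)$ parametrically by
$$\lambda=\frac{\beta\ln\beta-\beta+1}{g(\beta)},\qquad f(\lambda)=\frac{\beta^2-1-2\beta\ln\beta}{g(\beta)^2},\qquad\beta>1.\tag{1}$$

**Theorem 1.** *Let $K\to\infty$ and $K=N^{o(1)}$, with $\varepsilon$ fixed.*

- *(a) If $R<K$, then for large $N$ no scheme exists, of any length.*
- *(b) If $R=K$, then $T^*(R)\sim\frac23K^3\ln N$.*
- *(c) If $R-K\to\infty$, then $T^*(R)\sim2f(R/K)K^2\ln N$.*
- *(d) If $0\le R-K=O(1)$, then $T^*(R)=\Theta(K^3\ln N)$.*

**Theorem 2.** *Under the same assumptions, let $K\le R=O(K)$. Among schemes with $T_t=T/R$ for all $t$, the least length is asymptotic to $2K^2\ln N\cdot R/(R-K+1)$.*

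The thresholds in Thm. 1(b), (c) and Thm. 2 are sharp. A fixed factor above them, our scheme fails with probability $o(1)$. A fixed factor below them, every scheme succeeds with probability $o(1)$ against a suitable attack.

**Table I.** The limit of $T/(K^2\ln N)$ for $R\sim\lambda K$.

| $\lambda$ | 1.1 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| Equal stages | 22 | 6 | 4 | 3 | 2.5 |
| Optimal stages | 10.2 | 3.23 | 2.42 | 2.10 | 2.01 |

**Lemma 1.** *The function $f$ is well defined, continuous and greater than $1$. Moreover,*
$$f(\lambda)\sim\frac4{9(\lambda-1)}\quad(\lambda\downarrow1),\qquad f(\lambda)-1\sim2e^{-\lambda-1}\quad(\lambda\to\infty).$$

*Proof.* We have $\lambda=\int_1^\beta\ln z\,dz\big/\int_1^\beta(1-1/z)\,dz$. The ratio of the integrands increases from $1$ to $\infty$, and hence so does $\lambda$. With $\beta=e^x$,
$$f-1=\frac{2(e^x-1-x)-x^2}{(e^x-1-x)^2}>0.$$
As $x\to0$, we get $\lambda-1\sim x/3$ and $f\sim4/(3x)$. As $x\to\infty$, we get $\lambda=x-1+o(1)$ and $f-1\sim2e^{-x}$. ∎

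It follows that
$$f(1+u)=\Theta(1+1/u),\quad\text{and }\ln f(1+u)\text{ is uniformly continuous in }\ln u.\tag{2}$$

**Corollary 1.** *Under the assumptions of Thm. 1, $T^*(R)\sim2K^2\ln N$ if and only if $R/K\to\infty$.*

### C. The extremal curve

The following picture motivates the proofs, but is not used in them. Measure length in units of $2\ln N$. A pirate who supplies a share $\pi$ of the output over a length $v$ leaves evidence $v\pi^2$, and is exposed when his evidence reaches $1$. Hiding for a length $a^2$ thus uses up the equivalent of $a$ pirates.

In a stage of length $\ell$, the coalition has two options. It can stay *quiet* by mixing its copies, which changes $a$ to $\sqrt{a^2+\ell}$. Or it can use an exhausted member as a scapegoat, which lowers $a$ by one and raises the number $c$ of caught pirates by one. It survives if it completes $s$ quiet stages while keeping $e=a+c$ below $K$.

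Both sides will follow the same curve through this game. Given reals $k,s>0$, choose $\beta$ so that $\lambda=1+s/k$ in (1), and let $\sigma=k/g(\beta)$. On $[1,\beta]$, put $L(z)=2\sigma(\beta-z)/z$. Let $c,e,q,V$ be the functions that vanish at $z=1$ and satisfy
$$c'=\frac{\sigma(z-1)}z,\qquad e'=\frac{\sigma(\beta-z)}{z^2},\qquad q'=(z-1)e',\qquad V'=Lq'.$$
Finally, let $a=e-c$ and $\tau=c+q$. In the picture, $q$ counts quiet stages, $V$ is their total length, $\tau$ counts all stages, and $L$ is the current stage length.

**Lemma 2.** *These functions have the following properties.*

- *(i) $a\ge0$, $\;c(\beta)=e(\beta)=k$, and $q(\beta)=s$.*
- *(ii) $V'=2ae'$ and $Lc'=2\sigma q'$.*
- *(iii) $\int_1^\beta L\tau'\,dz=V(\beta)+2\sigma s=f(1+s/k)\,k^2$.*
- *(iv) $2\big(e(z)+q(z)-\tau(x)\big)\le(z-1)L(x)$ for all $x,z\in[1,\beta]$.*

*Proof.* Integration gives
$$c=\sigma g(z),\qquad a=\frac{\sigma(z-1)(\beta-z)}z,\qquad\tau=\sigma\beta\Big(\ln z+\frac1z-1\Big).$$
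Parts (i) and (ii) follow by substitution, and they imply the first equality in (iii). For the second,
$$\int_1^\beta L\tau'\,dz=2\sigma^2\beta\int_1^\beta\frac{(z-1)(\beta-z)}{z^3}\,dz=\sigma^2(\beta^2-1-2\beta\ln\beta).$$
For (iv), use $e+q=a+\tau$ and $\ln(z/x)\le z/x-1$:
$$e(z)+q(z)-\tau(x)=\sigma\Big(\beta-z+1+\beta\ln\frac zx-\frac\beta x\Big)\le\sigma(z-1)\Big(\frac\beta x-1\Big).\qquad∎$$

## III. TRACING WITH DISCOUNTED SCORES

In this section $K\le R=O(K)$ and $\kappa=1-\eta$.

### A. The score function

We use Tardos' arcsine distribution [3], with the cutoff scale of [6]. Let $\delta=K^{-2/3}$. For each segment, draw $\varphi_i$ uniformly from $[\delta,\frac\pi2-\delta]$ and put $p_i=\sin^2\varphi_i$. Independently for each user, let $X_{j,i}=1$ with probability $p_i$. Write
$$\chi_{j,i}=\frac{X_{j,i}-p_i}{\sqrt{p_i(1-p_i)}},\qquad\psi_0(\varphi)=-\kappa\tan(\kappa\varphi),\qquad\psi_1(\varphi)=\kappa\tan\big(\kappa(\tfrac\pi2-\varphi)\big).$$
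The score in segment $i$ is $\psi_{y_i}(\varphi_i)\chi_{j,i}$. For $\kappa=1$ this would be the interleaving defense [5]. Taking $\kappa<1$ keeps $\psi_y$ bounded:
$$|\psi_y|\le\Psi:=\tan\frac{\kappa\pi}2,\qquad|\chi_{j,i}|\le K^{2/3},\qquad\psi_y'+\psi_y^2=-\kappa^2.\tag{3}$$
For stage $t$, with sums running over its segments, define
$$H_j=\sum_i\psi_{y_i}(\varphi_i)\chi_{j,i},\qquad U=\max\Big\{\sum_i\psi_{y_i}(\varphi_i)^2,\ \frac{\kappa^4T_t}4\Big\}.$$

**Lemma 3.** *Condition on any history in which some pirates remain. For every attack, with probability $1-e^{-\Omega(T_t/K)}$, the sum of $H_j$ over the connected pirates is at least $\kappa^2\sqrt{T_tU}$.*

*Proof.* Consider one segment. Let $x$ be the pirates' column of symbols, and $P_x(\varphi)$ its probability given $\varphi$. Let $D$ be the sum of $\chi_j$ over the connected pirates, and put $\xi=\psi_yD-\psi_y^2/2$. Since $P_x'=2DP_x$, integration by parts and (3) give
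$$\int\xi P_x\,d\varphi=\frac12\big[\psi_yP_x\big]_\delta^{\pi/2-\delta}+\frac{\kappa^2}2\int P_x\,d\varphi.$$
If $y=1$, the boundary term is at least $-\Psi P_x(\delta)$, and $x$ is not all zero. The sum of $P_x(\delta)$ over such $x$ is at most $K\delta^2=o(1)$. The case $y=0$ is symmetric. Hence, with $y$ ranging over the outputs allowed for $x$,
$$\sum_x\min_y\mathbb E[\xi\,\mathbf 1_x]\ge\frac{\kappa^2}2-o(1).$$

Next, $|\xi|\le\bar\xi:=\Psi|D|+\Psi^2$. Let $0<\omega\le1/K$. Given $\varphi$, the $\chi_j$ are independent with mean $0$ and variance $1$, and $\omega\chi_j=o(1)$. Differentiating the moment generating function of $D$ twice therefore gives $\mathbb E[\bar\xi^2e^{\omega\bar\xi}]=O(K)$. Since $e^{-\omega\xi}\le1-\omega\xi+\omega^2\bar\xi^2e^{\omega\bar\xi}$,
$$\sum_x\max_y\mathbb E[e^{-\omega\xi}\mathbf 1_x]\le1-\omega\Big(\frac{\kappa^2}2-o(1)\Big)+O(\omega^2K)\le e^{-\omega\kappa^3/2},$$
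when $\omega$ is a small enough constant multiple of $1/K$.

Given the pirates' words and coins, the output is fixed and the $\varphi_i$ are independent. The last bound therefore multiplies over the segments, even if the attack correlates them. By Markov's inequality, $\sum_i\xi_i\ge\kappa^4T_t/2$ except with probability $e^{-\omega T_t(\kappa^3-\kappa^4)/2}$. In that case
$$\sum_jH_j\ge\frac12\Big(\kappa^4T_t+\sum_i\psi_{y_i}(\varphi_i)^2\Big)\ge\kappa^2\sqrt{T_tU},$$
whichever term attains the maximum in $U$. ∎

### B. The scheme

Let $A_0=K^{3/4}$ and $k=K+A_0$. Call a schedule $\ell_1,\dots,\ell_R$ *admissible* if there are numbers $0=e_0\le\dots\le e_s=k$ such that
$$\ell_t\ge(e_{m+1}-d)_+^2-(e_m-d)_+^2\tag{4}$$
for all $t$ and all integers $0\le m<s$ and $d\ge0$ with $m+d\ge t-1$.

The scheme is given in Fig. 1. Discarding output that leads to a disconnection is an idea from [9], [10], and normalizing by the observed variance was proposed in [10]. The new ingredient is the weight $A$, which discounts old scores whenever a pirate is removed.

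> **Parameters:** $Z=\sqrt{2\ln N}/\kappa$ and $T_t=\lceil Z^2\ell_t/\kappa^4\rceil$. Initially $A=A_0$ and all $S_j=0$.
>
> **For $t=1,\dots,R$, as long as there is pirate output:**
>
> - Send $T_t$ segments. For each connected user, compute
> $$S_j'=\frac{A\,S_j+\sqrt{\ell_t}\,H_j/(Z\sqrt U)}{\sqrt{A^2+\ell_t}}.$$
> - If all $S_j'<1$, *accept* the stage: set $S_j\leftarrow S_j'$ and $A\leftarrow\sqrt{A^2+\ell_t}$.
> - Otherwise *reject* it: disconnect the users with $S_j'\ge1$, subtract their number from $A$, and keep the old scores. If now $A<A_0$, reset $A$ to $A_0$ and all scores to $0$.

**Fig. 1.** Tracing with discounted scores. The code and the stage lengths can be fixed in advance.

**Lemma 4.** *If the schedule is admissible and $\ell_t\ge\eta K$ for all $t$, then the scheme fails with probability $o(1)$.*

*Proof.* Consider the modified run in which innocent users are ignored when deciding to accept, reject or disconnect. It agrees with the real run until some innocent user has $S_j'\ge1$.

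*Innocent users.* Condition on the angles and on all pirate symbols and outputs in the modified run. For innocent $j$, the $\chi_{j,i}$ remain independent with mean $0$ and variance $1$. In any stage, $ZS_j'=\sum_i\gamma_i\chi_{j,i}$ with fixed coefficients $\gamma_i$, and $\sum_i\gamma_i^2\le1$ by induction.

A coefficient created in stage $t$ has absolute value at most $\Psi\sqrt{\ell_t}/(A_0\sqrt U)\le2\Psi/(A_0Z)$, and later it only shrinks. By (3), each summand is thus $O(K^{-1/12}/Z)$. Bernstein's inequality gives
$$\Pr[S_j'\ge1]\le e^{-(1-o(1))Z^2/2}=N^{-1/\kappa^2+o(1)}.$$
The union bound over $N$ users and $R=N^{o(1)}$ stages is $o(1)$.

*Pirates.* Since $T_t=\Omega(K\ln N)$, with probability $1-o(1)$ the conclusion of Lemma 3 holds in every stage. Then $\sum_jH_j/(Z\sqrt U)\ge\sqrt{\ell_t}$, where sums run over the connected pirates. We claim that after $m\le s$ accepted stages and $d$ disconnections,
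$$\sum_jS_j\ge A-A_0\qquad\text{and}\qquad A+d\ge e_m.\tag{5}$$

Both inequalities hold initially. A rejected stage preserves them, because every removed pirate had an old score below $1$. A reset preserves them too. For an accepted stage, write $A'=\sqrt{A^2+\ell_t}$. Then
$$\sum_jS_j'\ge\frac{A(A-A_0)+\ell_t}{A'}\ge A'-A_0.$$
Before stage $t$ we have $m+d\ge t-1$. So (4) gives $A'^2\ge(e_m-d)_+^2+\ell_t\ge(e_{m+1}-d)_+^2$, which proves the claim.

Suppose a pirate survives. Then at most $K-1$ stages are rejected, so $m$ reaches $s$. At that moment (5) gives $\sum_jS_j\ge K-d$. But this sum has between $1$ and $K-d$ terms, each below $1$, a contradiction. ∎

### C. Choosing the stage lengths

Adding $\eta K$ to every $\ell_t$ preserves admissibility. By Lemma 4, any admissible schedule thus gives a scheme of length at most
$$2\kappa^{-6}\Big(\sum_t\ell_t+\eta KR\Big)\ln N+R.\tag{6}$$

**Lemma 5.** *There are admissible schedules with the following properties:*

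- *(i) $\sum_t\ell_t\sim K^3/3$, if $R=K$;*
- *(ii) $\ell_t=k^2/s$ for all $t$;*
- *(iii) $\sum_t\ell_t\le f(1+s/k)\,k^2$.*

*Proof.* For (i), we have $s=1$ and take $\ell_t=(k-t+1)^2$. For (ii), take $e_m=k\sqrt{m/s}$. The right side of (4) is at most $e_{m+1}^2-e_m^2=k^2/s$.

For (iii), take the curve of Sect. II-C. Define $E$ and $\mathcal L$ by $E(q(z))=e(z)$ and $\mathcal L(\tau(z))=L(z)$. Then $E'(q(z))=1/(z-1)$, so Lemma 2(iv) gives
$$2E'(u)\big(E(u)+u-w\big)_+\le\mathcal L(w)\qquad(0<u<s,\ 0\le w\le k+s).$$
Set $e_m=E(m)$ and $\ell_t=\int_{t-1}^t\mathcal L(w)\,dw$. If $m+d\ge t-1$, the right side of (4) equals
$$\int_m^{m+1}2E'(u)(E(u)-d)_+\,du\le\int_m^{m+1}\mathcal L(u+t-1-m)\,du=\ell_t.$$
Since $R\le k+s$, Lemma 2(iii) bounds the sum. ∎

## IV. HIDING FROM AN ARBITRARY TRACER

### A. Plans

From now on let $n=2(1-10\eta)\ln N$, and call $\ell_t=T_t/n$ the length of stage $t$. Number the pirates $1,\dots,K$.

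A *plan* makes the following decisions, using only the stage lengths seen so far, including the current one.

- It declares each stage *quiet*, or assigns it to a *scapegoat*, whose word is then copied.
- It divides the quiet segments, taken in order, into at most $K$ consecutive *phases*. A phase may span several stages.
- At the start of each phase it fixes a size $v>0$ and a probability vector $(\pi_j)$ of *shares*. The phase has at most $\lceil nv\rceil$ segments.

The plan is *feasible* for a sequence of stage lengths if two conditions hold.

- **(P1)** All shares are at most $1/(\eta K)$, and $\sum_{\text{phases}}v\pi_j^2\le1$ for each $j$.
- **(P2)** At most $K-1$ pirates serve as scapegoats, each only once. A pirate who has served has share $0$ in all later quiet segments.

**Lemma 6.** *Suppose one plan is feasible for every sequence of stage lengths that a scheme can use. Then some attack by a uniformly random coalition of size $K$ makes the scheme succeed with probability $o(1)$.*

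The proof compares the output with a version that does not depend on one pirate, as in Tardos' lower bound [3]. An adaptive tracer can concentrate on a single pirate, so each pirate's weight must fall as evidence against him grows. This resembles the individual privacy accounting of Feldman and Zrnic [14]. Here, however, the evidence depends on the other pirates' symbols, so the weights could themselves leak information. We therefore update them only through rare, noisy *audits*.

### B. The attack

Let
$$\vartheta(x)=\gamma\int_0^x\min\big\{(u(1-u))^{-1/2},\ \Gamma u(1-u)\big\}\,du,$$
with $\gamma$ chosen so that $\vartheta(1)=\pi/2$. As $\Gamma\to\infty$ we have $\gamma\to\frac12$. Fix $\Gamma$ with $4\gamma^2\le1+\eta$, and put
$$\theta(x)=K^{-3}+(1-2K^{-3})\sin^2\vartheta(x),\qquad J(x)=4\vartheta'(x)^2.$$
Then
$$\frac{\theta'(x)^2}{\theta(x)(1-\theta(x))}\le J(x)\le\frac{1+\eta}{x(1-x)}.\tag{7}$$
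Near $0$, $\sin^2\vartheta$ is of order $x^4$ and its derivative is of order $x^3$. The situation near $1$ is symmetric. Hence $\theta'=O(\min\{\theta,1-\theta\}^{3/4})$, and
$$\ln\theta\text{ and }\ln(1-\theta)\text{ are }O(K^{3/4})\text{-Lipschitz}.\tag{8}$$

Extend $J$ by zero outside $[0,1]$. For $X\in\{0,1\}$, let
$$\zeta(X,x)=J(x)(X-x)^2+\eta.$$
This function is bounded and uniformly continuous in $x$. Fix $\Delta>0$ such that moving $x$ by at most $\Delta$ changes $\zeta$ by at most $\eta$. Finally, put
$$\alpha=(\ln K\ln N)^{-1/2},\qquad r=1-(1+4\eta)\alpha,\qquad M=\lceil\alpha^{-1}\ln(1/\eta)\rceil.$$
Fig. 2 describes how the pirates play one phase.

> **Start** with $u_j=\pi_j$. Split the phase into batches $m=0,\dots,M-1$ of sizes
> $$B_m=\lceil4\alpha r^{2m}v(1-5\eta)\ln N\rceil,$$
> stopping when the phase ends.
>
> **In each segment $i$:**
>
> - Let $w_j=u_j/\sum_lu_l$ and $x_i=\sum_jw_jX_{j,i}$.
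> - If $x_i\in\{0,1\}$, output $x_i$. Otherwise output $1$ with probability $\theta(x_i)$.
>
> **After each complete batch, perform an audit:**
>
> - Pick a uniformly random segment $i$ of the batch, and draw $\tilde x$ uniformly from $[x_i-\Delta,x_i+\Delta]$.
> - For each $j$, let $\tilde\zeta_j=\zeta(X_{j,i},\tilde x)+\eta$ and set $u_j\leftarrow u_j(1-\alpha\tilde\zeta_j)$.

**Fig. 2.** One phase of the attack, with size $v$ and shares $\pi_j$.

We record three facts, valid for large $K$.

First, $r^M\to\eta^{1+4\eta}$, so $\eta^2\le r^M\le\eta$. The batches therefore cover the phase:
$$\sum_mB_m\ge2v(1-5\eta)\frac{1-\eta^2}{1+4\eta}\ln N\ge nv.$$

Second, $\sum_jw_j(X_{j,i}-x_i)^2=x_i(1-x_i)$. With (7), this gives $\sum_jw_j\tilde\zeta_j\le1+4\eta$ in every audit. So in batch $m$ we have $\sum_ju_j\ge r^m$, and
$$w_j\le u_jr^{-m}\le w_*:=\frac1{\eta^3K}.\tag{9}$$

Third, summing (P1) over $j$ and using $\sum_j\pi_j^2\ge1/K$ gives $\sum_{\text{phases}}v\le K^2$. There are thus $O(K^2\ln N)$ quiet segments in all, and at most $KM$ batches.

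### C. Proof of Lemma 6

*Step 1: Reduction to one pirate.* Fix the tracer's randomness. Let the pirates be uniformly random distinct users $I_1,\dots,I_K$. Consider an ideal run in which disconnected users keep receiving symbols, say zeros, and the pirates ignore all disconnections.

By (P2), the real pirates can follow the ideal run until someone is disconnected who has not yet served as a scapegoat. This must happen if the scheme succeeds, since there are at most $K-1$ scapegoats. At that moment, at most $K$ users have been disconnected.

Let $F_j$ be the set of users disconnected in the ideal run before pirate $j$ serves, or by the end if he never serves. If there are more than $K$, keep the first $K$, breaking ties by index. It suffices to prove, uniformly in $j$, that
$$\Pr[I_j\in F_j]=o(1/K).\tag{10}$$

*Step 2: A reference law.* The *record* consists of all outputs and all audit pairs $(i,\tilde x)$ produced before pirate $j$ serves. It determines $F_j$. For $l\ne j$, the weight $u_l$ and the current symbol of pirate $l$ depend only on $I_l$ and the earlier record. Hence
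$$x_i'=\frac{\sum_{l\ne j}u_lX_{l,i}}{\sum_{l\ne j}u_l}$$
can be computed without $I_j$. It satisfies
$$x_i-x_i'=\frac{w_j(X_{j,i}-x_i)}{1-w_j},\qquad|x_i-x_i'|\le w_*.\tag{11}$$

Define a reference law for the record as follows. A quiet output is $1$ with probability $\theta(x_i')$. An audit picks $i$ uniformly, and then picks $\tilde x$ uniformly within distance $\Delta+w_*$ of $x_i'$. The stages of other scapegoats are unchanged. This law is used only for comparison, and need not obey the marking assumption.

Under the reference law, given the record and the other identities, $I_j$ is uniform on $N-K+1$ users. Let $\Lambda$ be the log-likelihood ratio of the true law to the reference law, given all identities. Then
$$\Pr[I_j\in F_j]\le\Pr\big[\Lambda>(1-\tfrac\eta2)\ln N\big]+\frac{N^{1-\eta/2}K}{N-K+1}.\tag{12}$$
The last term is $o(1/K)$, since $K=N^{o(1)}$.

*Step 3: The cost of one step.* Each audit adds $\ln(1+w_*/\Delta)=O(1/K)$ to $\Lambda$. Together, the audits add $O(M)=o(\ln N)$.

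Let $\Lambda_i$ be the contribution of a quiet segment $i$. We claim that
$$\mathbb E[e^{\eta\Lambda_i}\mid\text{past}]\le e^{\eta C_i},\qquad C_i=\frac{1+2\eta}2\,w_j^2\,\zeta(X_{j,i},x_i)+2K^{-3}.\tag{13}$$
If $x_i\in\{0,1\}$, then $x_i'=x_i$ and $\Lambda_i=-\ln(1-K^{-3})$, so the claim holds. Otherwise, (8) and (11) show that both outcomes have likelihood ratio $1+O(K^{-1/4})$. Expanding $u^{1+\eta}$ to second order at $u=1$ gives
$$\mathbb E[e^{\eta\Lambda_i}\mid\text{past}]=1+(1+o(1))\frac{\eta(1+\eta)}2\cdot\frac{(\theta(x_i)-\theta(x_i'))^2}{\theta(x_i')(1-\theta(x_i'))}.$$
Apply the mean value theorem, together with (7), (8), (11) and the uniform continuity of $J$. The last fraction is then at most $(1+o(1))w_j^2\zeta(X_{j,i},x_i)$, which proves (13).

Thus $\exp(\eta\sum_i(\Lambda_i-C_i))$ is a supermartingale. Except with probability $N^{-\eta^2/4}=o(1/K)$,
$$\sum_i\Lambda_i\le\sum_iC_i+\frac\eta4\ln N.\tag{14}$$

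*Step 4: The audits track the cost.* For a batch, let $\bar\zeta$ be the average of $\zeta(X_{j,i},x_i)$ over its segments, and put $G=2\alpha vu_j^2\bar\zeta$. By (9) and the choice of $B_m$,
$$\sum_{i\in\text{batch}}\tfrac12w_j^2\zeta(X_{j,i},x_i)\le(1-5\eta)G\ln N+O(K^{-2}).\tag{15}$$
Each phase has at most one incomplete batch. By (P1), these batches contribute $O(\alpha)$ to $\sum G$.

For a complete batch, put $\tilde G=2\alpha vu_j^2\tilde\zeta_j$, with $u_j$ taken before the update. At the audited segment, $\tilde\zeta_j\ge\zeta(X_{j,i},x_i)$. So the expectation of $\tilde G$, given everything before the audit, is at least $G$. The audit lowers $vu_j^2$ by $(1-O(\alpha))\tilde G$. Hence (P1) gives $\sum\tilde G\le1+O(\alpha)$ in every run.

Also $0\le\tilde G\le b_0\alpha$ for a constant $b_0$. With $\nu=\eta/(b_0\alpha)$, we have $e^{-\nu\tilde G}\le1-\nu(1-\frac\eta2)\tilde G$. Therefore
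$$\exp\Big(\nu\sum\big((1-\tfrac\eta2)G-\tilde G\big)\Big)$$
is a supermartingale over the audits. The sum in the exponent is at most $\eta$, except with probability $e^{-\nu\eta}$. This probability is $o(1/K)$, because $1/\alpha\gg\ln K$. Outside this event, the sum of $G$ over all batches is at most $1+2\eta$, and (15) gives
$$\sum_iC_i\le\big((1+2\eta)^2(1-5\eta)+o(1)\big)\ln N\le(1-\eta+o(1))\ln N.$$

With (14) and the cost of the audits, this shows that the probability on the right of (12) is $o(1/K)$. This proves (10). ∎

## V. LOWER BOUNDS

### A. Simple plans

**Lemma 7.** *In each of the following cases, one plan is feasible for all sequences of stage lengths that satisfy the condition:*

- *(i) $R<K$;*
- *(ii) $\sum_t\ell_t\le K^2$;*
- *(iii) $R\ge K$, and $\ell_t\le K^2/s$ for all $t$;*
- *(iv) $R=K$, and $\sum_t\ell_t\le\sum_{\eta K\le m\le K}m^2$.*

*Proof.* In (i), give every stage to a new scapegoat. In (ii), make all stages quiet, using one phase of size $K^2$ with equal shares. In (iii), do this for the first $s$ stages, and give the other $K-1$ stages to scapegoats.

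In (iv), some stage $t$ has $K-t+1\ge\eta K$ and $\ell_t\le(K-t+1)^2$. Make the first such stage quiet, using one phase of size $(K-t+1)^2$ shared equally by the unused pirates. Give every other stage to a new scapegoat. ∎

### B. The optimal plan

**Lemma 8.** *Let $s\to\infty$, $s=O(K)$ and $k=\lfloor(1-3\eta)K\rfloor$. For large $K$, one plan is feasible for all sequences with*
$$\sum_t\ell_t\le(1-\eta)^3f(1+s/k)\,k^2-\eta K^2.\tag{16}$$

*Proof.* Take the curve of Sect. II-C for these $k$ and $s$. Its parameter $\beta$ is bounded. Let $b=\lceil\eta K\rceil$. Pirates $1,\dots,k+b-1$ supply the quiet segments. The others, at least $2\eta K$ in number, are *reserves*.

*Step 1: Phases and shares.* For $0\le m\le k$, define $z_m$ by $c(z_m)=m$, and let $a_m=a(z_m)+b$. Phase $m\ge1$ consists of the quiet segments whose running index lies in $(nV(z_{m-1}),nV(z_m)]$. Its size is
$$v_1=a_1^2,\qquad v_m=a_m^2-(a_{m-1}-1)^2\quad(m\ge2).$$
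These sizes are large enough. Indeed, $c\ge m-b$ on $[z_{m-1},z_m]$, so Lemma 2(ii) gives
$$v_m\ge\int_{z_{m-1}}^{z_m}2(e-m+b)e'\,dz\ge\int_{z_{m-1}}^{z_m}2ae'\,dz=V(z_m)-V(z_{m-1}).$$

Define the shares backwards. In phase $k$, pirates $k,\dots,k+b-1$ each have share $1/b=1/a_k$. In phase $m<k$, pirate $m$ has share $1/a_m$, and each pirate $j>m$ has share $\pi_j^{(m)}=(1-1/a_m)\pi_j^{(m+1)}$. All other shares are zero. For a non-reserve $j$, induction on $m\le\min\{j,k\}$ gives
$$\sum_{l\le m}v_l\big(\pi_j^{(l)}\big)^2=\big(a_m\pi_j^{(m)}\big)^2.$$
At $m=\min\{j,k\}$ this equals $1$. The earlier partial sums are no larger, so $\pi_j^{(m)}\le1/a_m\le1/(\eta K)$. This proves (P1).

Let $Q$ be the total length of the quiet stages so far. Once $Q\ge V(z_m)$, pirate $m$ is no longer needed, and we call him *retired*. Define $F$ by $F(V(z))=c(z)$. Then at least $\lfloor F(Q)\rfloor$ pirates are retired.

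*Step 2: Truncating the retirement rate.* By Lemma 2(ii),
$$F'(V(z))=\frac{2\sigma}{L(z)^2},\qquad\sqrt{F'(V(z))}\;V'(z)=\sqrt{2\sigma}\,q'(z).$$
For a constant $H\ge1$, let $\rho=F'$ where $F'\le H/K$. Let $\rho=0$ elsewhere, including beyond $V(\beta)$.

Where $F'>H/K$, we have
$$\Big(\frac{\beta-z}z\Big)^2<\frac{Kg(\beta)}{2kH}\le\frac{(\beta-1)^2}H.$$
The integral of $q'$ over this range is at most $\sigma\beta^2(\beta-1)^3/(2H)$. On the other hand, $s=q(\beta)\ge\sigma(\beta-1)^3/(6\beta^2)$. So for a constant $H\ge3\beta^4/\eta$,
$$\int_0^{V(\beta)}\sqrt{\rho(v)}\,dv\ge(1-\eta)\sqrt{2\sigma}\,s.\tag{17}$$

*Step 3: When to use a scapegoat.* Let $P$ be the number of scapegoats so far, and $W$ the total length of their stages. Put
$$D=P-\int_0^Q\rho(v)\,dv,\qquad\mu=\frac{\eta K}H.$$
Until $s$ quiet stages have been completed, the plan treats a stage of length $\ell$ as follows.

- If $\ell\ge\mu D$, the stage goes to an unused reserve or retired pirate.
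- If $\ell<\mu D$, the stage is quiet.

After the $s$th quiet stage, each remaining stage goes to any pirate who has not yet been a scapegoat.

We analyze this rule with the potential $\mu D^2/2$, as in Lyapunov drift methods [15]. A scapegoat stage raises the potential by $\mu D+\mu/2\le\ell+\mu/2$. For a quiet stage, let $d=\int_Q^{Q+\ell}\rho$, so that $d\le H\ell/K$. The potential then changes by
$$-\mu Dd+\frac{\mu d^2}2\le-(1-\eta)\ell d.$$
Up to and including the $s$th quiet stage, and as long as $P\le K+1$, we therefore have
$$\frac{\mu D^2}2+(1-\eta)\sum_{\text{quiet}}\ell d\le W+\eta K^2.\tag{18}$$

*Step 4: Feasibility.* The rule can break down in two ways: it can run out of scapegoats, or out of phases. Consider the first stage where either happens, and include that stage in (18).

By (16), (18) and (2),
$$D^2\le\frac{2f(1+s/k)k^2}\mu=O\Big(K+\frac{K^2}s\Big)=o(K^2).$$
While $Q\le V(\beta)$, this gives $P\le F(Q)+o(K)$. The reserves and retired pirates number at least $2\eta K+\lfloor F(Q)\rfloor$, so the scapegoats do not run out.

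Suppose instead that a quiet stage takes $Q$ beyond $V(\beta)$. Then at most $s$ quiet stages cover $[0,V(\beta)]$. Two applications of the Cauchy–Schwarz inequality, followed by (17), give
$$\sum_{\text{quiet}}\ell d\ge\sum_{\text{quiet}}\Big(\int_Q^{Q+\ell}\sqrt\rho\Big)^2\ge\frac1s\Big(\int_0^{V(\beta)}\sqrt\rho\Big)^2\ge(1-\eta)^2\,2\sigma s.$$
By (18) and Lemma 2(iii), the total length used so far is
$$Q+W>V(\beta)+(1-\eta)^3\,2\sigma s-\eta K^2\ge(1-\eta)^3f(1+s/k)k^2-\eta K^2.$$
This contradicts (16).

So the rule never breaks down, and $P\le k+o(K)<K$ as long as it is in force. Since $R=K-1+s$, the $s$th quiet stage does occur. There are then exactly $K-1$ scapegoats in all, and (P2) holds. ∎

### C. Proofs of Theorems 1 and 2

In each case, the upper bound comes from (6) and the lower bound from Lemma 6. We let $\eta\to0$ after taking the limit in $K$ and $N$.

Thm. 1(a) follows from Lemma 7(i). Thm. 1(b) follows from Lemmas 5(i) and 7(iv). Thm. 2 follows from Lemmas 5(ii) and 7(iii).

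For Thm. 1(c), by passing to subsequences we may assume that $R/K$ is bounded or tends to infinity.

If $R/K$ is bounded, use Lemmas 5(iii) and 8. Here $s\sim R-K$, and $k/K$ tends to $1$ in the upper bound and to $1-3\eta$ in the lower bound. By (2) and $f>1$, both bounds are within a factor of $2f(R/K)K^2\ln N$ that tends to $1$ as $\eta\to0$.

If $R/K\to\infty$, then $f(R/K)\to1$, and Lemma 7(ii) gives the lower bound. For the upper bound, use only $\lceil\lambda K\rceil$ stages, with $\lambda$ an arbitrarily large constant.

For Thm. 1(d), the upper bound follows from (b) and monotonicity. Suppose that $T^*(R)=o(K^3\ln N)$ along a subsequence. Choose $R'\ge R$ with $R'-K\to\infty$ so slowly that $T^*(R)=o(K^3\ln N/(R'-K))$. Since $T^*(R')\le T^*(R)$, this contradicts (c) and (2). ∎

## VI. CONCLUSION

For binary codes with $K\to\infty$ and $K=N^{o(1)}$, we found the order of the optimal length for every $R\ge K$, namely
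$$T^*(R)=\Theta\Big(\frac R{R-K+1}\,K^2\ln N\Big).$$
We also found the leading constant when $R=K$ or $R-K\to\infty$. In these cases one score per user is enough. Joint decoding, adaptive codewords and adaptive stage lengths give no first-order gain.

The constant remains open when $R-K$ is a fixed positive integer. A single stage can then use up a constant fraction of what the coalition can hide, and the estimate $D=o(K)$ in Lemma 8 no longer applies. Already for $R=K+1$, it would be interesting to know whether adaptive stage lengths help. We have also not treated fixed $K$, coalitions of size $N^{\Omega(1)}$, or larger alphabets.
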